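# A Tangent Kernel for Muon: Learning Frequency $k$ in $O(k)$ Steps in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a wide ReLU network needs about $k^{d+1}$ steps to learn a function of frequency $k$ on the sphere $\mathbb S^d$. This law comes from a linear model of training. We derive such a model for Muon, the optimizer that replaces each gradient matrix by its polar factor. We prove that, with a large constant learning rate and a three-step warm-up, a deep ReLU network trained by Muon follows linear dynamics governed by a new, explicit kernel. Its eigenfunctions are the spherical harmonics, and its eigenvalues decay as $k^{-2}$ for every $d\ge2$. As a result, Muon with momentum learns every centered function of degree at most $k$ to error $\epsilon$ in $O(d^2k\log(1/\epsilon))$ steps, with a constant that depends only on the depth. No momentum parameter improves the linear dependence on $k$. For fixed dimension and depth, polynomial width, sample size and learning rate suffice.

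## 1 Introduction

Neural networks fit the smooth part of a target long before they fit its fine detail. Basri, Jacobs, Kasten and Kritchman [6] made this quantitative. A wide network trained by gradient descent (GD) behaves like a linear system, and for uniform data on a sphere the eigenfunctions of that system are the spherical harmonics. Frequency $k$ takes about $k^2$ steps on the circle and $k^{d+1}$ steps on $\mathbb S^d$. Depth does not change this exponent [8], and momentum only halves it.

Is this cost a property of the network or of the optimizer? We study the question for Muon [17], which keeps the singular vectors of each gradient matrix and sets its singular values to one. The method of [6] does not apply directly, because Muon is nonlinear and discontinuous even when the network is linear in its parameters.

We show that Muon nevertheless has a linear regime, and that a bias term is enough to reach it. Suppose the output bias takes the first step and overshoots. From then on the residual consists of a large constant, whose sign alternates, and the function that remains to be learned. The responses to the constant cancel in pairs. What survives is the derivative of the polar factor, which is a linear map.

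This leads to three results.

- The trained network is close to the solution of a linear recursion with an explicit kernel $M^\infty$. This holds for every square integrable target and every momentum parameter (Theorem 1).
- The eigenvalues of $M^\infty$ are of order $k^{-2}$ in every dimension $d\ge2$, and they are at least $c\,d^{-4}k^{-2}$ with $c$ independent of $d$ (Theorem 2).
- With suitable momentum, all frequencies from $1$ to $k$ are learned together in $O(d^2k\log(1/\epsilon))$ steps (Theorem 3). For fixed $d$ the best convergence time is of order $k$, against $k^{(d+1)/2}$ for GD with momentum.

As in [6], we assume uniform data, full batches and a heavily overparameterized network. We count sequential steps. The required width and sample size still grow rapidly with $d$.

## 2 Prior Work

The preference for low frequencies was observed in [20, 23]. Using the linear models of [16, 4], [6] computed convergence times and showed that bias terms can change the spectrum. [8, 10] proved that deep and shallow ReLU tangent kernels have the same eigenvalue decay. Our Lemma 1 is a version of their estimates that is uniform in the dimension, and it uses Taylor coefficients as [10] does.

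The frequency bias can be reduced by natural gradient methods [26], by preconditioning with the kernel matrix [14], or by a Sobolev loss [24]. These methods use curvature information or modify the loss. Muon uses only the gradients of the ordinary loss.

Muon builds on steepest descent in the spectral norm [9, 7]. [13] compares single spectral and Euclidean steps and points to the large mean of ReLU activations. [19] analyzes associative memories, [15] implicit bias, [21] the training loss of two-layer networks, and [22] a complexity separation from stochastic GD. We are not aware of an earlier kernel description of Muon.

Two ideas we use come from elsewhere. Normalized methods are known to oscillate with period two, and their slow motion can be found by averaging over the oscillation [5, 12]. In control theory, linearizing a discontinuous element by a fast oscillation is called dither [25]. Also, the derivative of the polar factor of an invertible matrix is classical [18]. Here we need it for an operator whose singular values accumulate at zero.

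## 3 Background

Fix $d\ge2$ and a number of hidden layers $L\ge2$. Let $\mathcal H=L^2(\mathbb S^d)$, with the uniform probability measure and norm $\|\cdot\|$. For operators we use the spectral, Frobenius and nuclear norms $\|\cdot\|_{op},\|\cdot\|_F,\|\cdot\|_*$, and $\langle X,Z\rangle=\operatorname{tr}X^TZ$. A contraction satisfies $\|X\|_{op}\le1$. Positive constants $C,c$ depend only on $d$ and $L$, while $C_L,c_L$ depend only on $L$.

### 3.1 The Network and the Optimizer

For $x\in\mathbb S^d$ and $\sigma(a)=\max(a,0)$, let
$$
\mathbf h_0=\tfrac1{\sqrt2}(x,1),\qquad \mathbf a_l=W_l\mathbf h_{l-1},\qquad \mathbf h_l=\sqrt{2/m}\,\sigma(\mathbf a_l)\in\mathbb R^m,\qquad F(x;W)=W_{L+1}\mathbf h_L .
$$
The initial weights $W^0$ have independent $\mathcal N(0,1)$ entries. As in [11] we subtract the initial output, so the prediction is
$$f(x)=F(x;W)-F(x;W^0)+b .$$
We train the square matrices $W_2,\dots,W_L$ and the bias $b$, which starts at zero. The loss is $\frac1{2n}\sum_i(y(x_i)-f(x_i))^2$, where the $x_i$ are uniform and independent of each other and of $W^0$. Writing $\boldsymbol\delta_l=\partial F/\partial\mathbf a_l$, with $\sigma'(0)=0$, we have $\nabla_{W_l}F=\boldsymbol\delta_l\mathbf h_{l-1}^T$.

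Let $\beta\in[0,1)$. For any sequence $u_0,u_1,\dots$ define its momentum buffer and its Nesterov form by
$$
\bar u_t=\beta\bar u_{t-1}+u_t\quad(\bar u_{-1}=0),\qquad \tilde u_t=u_t+\beta\bar u_t .
$$
Let $G_{l,t}$ and $\rho_t$ be the negative gradients of the loss with respect to $W_l$ and $b$ at step $t$. The updates are
$$
W_{l,t+1}=W_{l,t}+\eta\,\alpha_t\operatorname{polar}(\tilde G_{l,t}),\qquad b_{t+1}=b_t+3L\eta\,\alpha_{t+1}\operatorname{sign}(\tilde\rho_t).\tag{1}
$$
Here $\operatorname{polar}(G)$ is any contraction $O$ with $\langle O,G\rangle=\|G\|_*$, such as $UV^T$ from a singular value decomposition. We set $\operatorname{sign}(0)=1$. The schedule is
$$
\alpha_0=0,\qquad\alpha_1=1,\qquad\alpha_2=2+\beta,\qquad\alpha_t=2+2\beta\quad(t\ge3),
$$
so the bias warms up one step ahead of the weights. Training lasts $T\ge4$ steps, and **the last step is halved**. The same convention applies to all the training recursions below.

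### 3.2 The Spectra of the Features

Put $z=(1+x^Tx')/2$ and
$$
\kappa_0(z)=\tfrac12+\tfrac1\pi\arcsin z,\qquad \kappa_1(z)=z\kappa_0(z)+\tfrac1\pi\sqrt{1-z^2},
$$
$$
\Sigma_0(z)=z,\qquad\Sigma_l=\kappa_1\circ\Sigma_{l-1},\qquad \Pi_l=\prod_{i=l}^L\kappa_0\circ\Sigma_{i-1}.
$$
We use the following concentration result [3, Appendix E]. For each fixed pair $x,x'$, with probability at least $1-Cm^{-c}$, the initial features satisfy
$$
|\langle\mathbf h^0_l(x),\mathbf h^0_l(x')\rangle-\Sigma_l(z)|+|\langle\boldsymbol\delta^0_l(x),\boldsymbol\delta^0_l(x')\rangle-\Pi_l(z)|\le Cm^{-c}.\tag{2}
$$

The harmonics of degree $j$ form a space of dimension $N_j=\frac{(2j+d-1)\Gamma(j+d-1)}{j!\,\Gamma(d)}$. Its projection kernel is $N_jP_j(x^Tx')$, where $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$. By the Funk–Hecke theorem, a kernel that depends only on $x^Tx'$ acts on this space as a scalar.

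For a trained layer $l$, let $\phi_j^2$ and $\psi_j^2$ be these scalars for $\Sigma_{l-1}$ and $\Pi_l$, with $\phi_j,\psi_j\ge0$. Put $s_j=\phi_j\psi_j$. We suppress the index $l$.

**Lemma 1.** *The sequences $\phi_j$ and $\psi_j$ are nonincreasing. With constants depending only on $L$,*
$$
N_j\psi_j^2\asymp(1+j)^{-3/2}(1+j/d)^{-1/2},\qquad N_j\phi_j^2\asymp(1+j)^{-5/2}(1+j/d)^{-3/2}.
$$

The proof is in Appendix A. For fixed $d$ the lemma gives
$$
\psi_j^2\asymp(1+j)^{-d-1},\qquad \psi_j/\phi_j\asymp1+j,\qquad s_j\asymp(1+j)^{-d-2}.\tag{3}
$$

Let $(Y_p)$ be a real orthonormal basis of harmonics, and let $\phi_p,\psi_p,s_p$ denote the values at the degree of $Y_p$. The limiting features are the unit vectors
$$
\Phi_l(x)=\sum_p\phi_pY_p(x)\,Y_p,\qquad \Psi_l(x)=\sum_p\psi_pY_p(x)\,Y_p
$$
in $\mathcal H$. We set $\gamma=\sum_{l=2}^L\sum_jN_js_j$. By Cauchy–Schwarz, $\gamma\le L$.

## 4 A Linear Dynamics Model for Muon

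For $u\in\mathcal H$ let
$$w_{ij}(u)=\sum_{\deg Y_p=i,\ \deg Y_q=j}\langle u,Y_pY_q\rangle^2 .$$
These weights are symmetric in $i,j$. Parseval's identity and $\sum_{\deg Y_p=i}Y_p(x)^2=N_i$ give
$$\sum_jw_{ij}(u)=N_i\|u\|^2.\tag{4}$$
Our main object is the self-adjoint operator $M^\infty$ defined by
$$
\langle u,M^\infty u\rangle=\sum_{l=2}^L\ \sum_{i<j}\frac{(\psi_i\phi_j-\psi_j\phi_i)^2}{s_i+s_j}\,w_{ij}(u).\tag{5}
$$
Define effective step sizes by $\tau_0=0$ and
$$
\tau_1=\frac1{3L(1+\beta)},\quad \tau_2=\frac{2+\beta}{(1+\beta)\gamma+3L(1+2\beta)},\quad \tau_t=\tau:=\frac{2+2\beta}{(1+2\beta)(\gamma+3L)}\ \ (t\ge3).
$$
They satisfy $\tau_t\le1$, $\tau_t\gamma\le\frac12$ and $\tau\ge\frac1{3L}$.

**Theorem 1.** *There is a constant $C=C(d,L)$ with the following property. Let $\|y\|\le1$, $\beta\in[0,1)$, $T\ge4$ and $0<\epsilon\le\frac12$. Suppose $\eta\ge(T/\epsilon)^C$ and $m,n\ge\eta^C$. Then, with probability at least $1-\epsilon$, the network trained by (1) satisfies $\|(y-f_T)-u_T\|\le\epsilon$, where*
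$$
u_0=y,\qquad u_{t+1}=u_t-\tau_tM^\infty\tilde u_t .\tag{6}
$$

Recursion (6) is kernel gradient descent with Nesterov momentum, and it does not involve $\eta$. To prove the theorem we first write Muon in function space, and then differentiate the polar factor.

### 4.1 Muon in Function Space

A residual $r$ produces the limiting gradient $G_l(r)=\int r(x)\Psi_l(x)\Phi_l(x)^Tdx$. Its entries are $\psi_p\phi_q\langle r,Y_pY_q\rangle$, and $\|G_l(r)\|_*\le\|r\|$. Define
$$
\mathcal B=\Big\{\sum_{l=2}^L\Psi_l^TX_l\Phi_l:\ \|X_l\|_{op}\le1\Big\},\qquad \mathcal N(r)=\sum_{l=2}^L\|G_l(r)\|_*=\max_{g\in\mathcal B}\langle g,r\rangle .
$$

**Lemma 2.** *Let $\|y\|\le1$, $\eta\ge T/\epsilon$ and $m,n\ge\eta^C$. With probability at least $1-\epsilon$ there are $g_t\in\mathcal B$ and $\chi_t\in\{\pm1\}$ such that the sequence*
$$r_0=y,\qquad r_{t+1}=r_t-\eta\alpha_tg_t-3L\eta\alpha_{t+1}\chi_t$$
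*satisfies, throughout training,*
$$
\|y-f_t-r_t\|\le\eta^{-3},\qquad\langle g_t,\tilde r_t\rangle\ge\mathcal N(\tilde r_t)-\eta^{-3},\qquad\chi_t\langle1,\tilde r_t\rangle\ge-\eta^{-3}.
$$

The proof is in Appendix B. In words, Muon moves the residual along approximate subgradients of $\mathcal N$.

### 4.2 Differentiating the Polar Factor

**Lemma 3.** *We have $0\preceq M^\infty\preceq\gamma I$. Moreover, for each trained layer and each $J\ge0$,*
$$
\sum_{\max(i,j)\ge J}\frac{\psi_i^2\phi_j^2}{s_i+s_j}\,w_{ij}(u)\le\frac{C\|u\|^2}{(1+J)^2}.\tag{7}
$$

*Proof.* For $i<j$, both $\psi_i\phi_j$ and $\psi_j\phi_i$ lie in $[0,s_i]$. The coefficient in (5) is therefore at most $s_i$, and (4) gives the first claim. For $i\le j$, (3) gives
$$
\frac{\psi_i^2\phi_j^2+\psi_j^2\phi_i^2}{s_i+s_j}\le\frac{\psi_i}{\phi_i}\phi_j^2+\frac{\phi_i}{\psi_i}\psi_j^2\le\frac{C}{(1+i)(1+j)^{d+1}} .
$$
By (4), the left side of (7) is at most $C\|u\|^2\sum_i(1+i)^{d-2}(1+\max(i,J))^{-d-1}$. Since $d\ge2$, this sum is $O((1+J)^{-2})$. ∎

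**Lemma 4.** *Let $\theta=1/(6d+14)$, $\|u\|\le\frac13$ and $0<\xi\le\frac19$. If $g\in\mathcal B$ and $\langle g,1+u\rangle\ge\mathcal N(1+u)-\xi$, then*
$$\|g-\gamma-M^\infty u\|\le C\big(\|u\|^{1+\theta}+\sqrt\xi\big).$$

*Proof.* We first show that, for $0<\|u\|\le1$,
$$
\big|\mathcal N(1+u)-\gamma-\gamma\langle1,u\rangle-\tfrac12\langle u,M^\infty u\rangle\big|\le C\|u\|^{2+2\theta}.\tag{8}
$$
Fix a layer. Write $S=G_l(1)=\operatorname{diag}(s_p)$ and $E=G_l(u)$, so that $\operatorname{tr}E=\langle1,u\rangle\operatorname{tr}S$. The contribution of this layer to (5) is
$$Q=\frac12\sum_{p,q}\frac{(E_{pq}-E_{qp})^2}{s_p+s_q}.$$
Fix an integer $J\ge1$, and call an entry *low* if both of its degrees are below $J$. Let $Q_J$ be the part of $Q$ coming from low entries. By (7), $Q-Q_J\le C\|u\|^2J^{-2}$.

*Lower bound.* Let $\Omega_{pq}=(E_{pq}-E_{qp})/(s_p+s_q)$ on low entries, and $\Omega_{pq}=0$ elsewhere. Then $\Omega$ is antisymmetric, $\|\Omega\|_{op}\le\|u\|/s_J$, and
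$$\langle\Omega,S\rangle=0,\qquad\langle\Omega,E\rangle=Q_J,\qquad\langle\Omega^2,S\rangle=-Q_J .$$
Testing against the orthogonal operator $e^\Omega$ and expanding the exponential,
$$
\|S+E\|_*\ge\operatorname{tr}S+\operatorname{tr}E+\tfrac12Q_J-C\|u\|^3s_J^{-3}.
$$

*Upper bound.* Choose a contraction $I-Z$ with $\langle I-Z,S+E\rangle=\|S+E\|_*$, and put $\Delta=\langle Z,S\rangle$. The contraction property gives $Z^TZ\preceq Z+Z^T$ and $ZZ^T\preceq Z+Z^T$. Pairing both with $S$,
$$\sum_{p,q}(s_p+s_q)Z_{pq}^2\le4\Delta.\tag{9}$$
Since $I-Z$ does at least as well as $I$, we have $\Delta\le-\langle Z,E\rangle$. Cauchy–Schwarz, (9) and (7) bound the right side by $C\sqrt\Delta\,\|u\|$. Hence $\Delta\le C\|u\|^2$.

Split $Z$ into its symmetric and antisymmetric parts $Z^s$ and $Z^a$. Each of them also satisfies (9), and
$$\|S+E\|_*=\operatorname{tr}S+\operatorname{tr}E-\Delta-\langle Z^a,E\rangle-\langle Z^s,E\rangle .$$
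Maximizing entry by entry,
$$
-\Delta-\langle Z^a,E\rangle\le\sum_{p,q}\Big(-\tfrac14(s_p+s_q)(Z^a_{pq})^2-\tfrac12Z^a_{pq}(E_{pq}-E_{qp})\Big)\le\tfrac12Q .
$$
Next, $Z^s\succeq0$ and $\operatorname{tr}(Z^sS)=\Delta$, so the low block of $Z^s$ has nuclear norm at most $\Delta/s_J$. That block contributes at most $C\|u\|^3/s_J$ to $|\langle Z^s,E\rangle|$. By (9) and (7), the remaining entries contribute at most $C\|u\|^2/J$.

By (3), the errors in both bounds are at most $C\|u\|^2(J^{3d+6}\|u\|+J^{-1})$. Taking $J=\lceil\|u\|^{-1/(3d+7)}\rceil$ and summing over the layers proves (8).

Now let $v$ be any function of norm $\zeta=\|u\|^{1+\theta}+\sqrt\xi$. Since $g\in\mathcal B$, (8) gives
$$
\langle g,v\rangle\le\mathcal N(1+u+v)-\mathcal N(1+u)+\xi\le\langle\gamma+M^\infty u,v\rangle+C\zeta^2 .
$$
Maximizing over $v$ completes the proof. ∎

### 4.3 Following the Oscillation

We need two facts about momentum in one variable.

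**Lemma 5.** *Let $\omega_t\in[0,\frac12]$, with $\omega_t=\omega$ for $t\ge3$. Let real numbers satisfy $u_{t+1}=u_t-\omega_t\tilde u_t+e_t$. For an absolute constant $C_0$:*

*(a) $|u_t|\le C_0\big(|u_0|+\sum_{t'<t}|e_{t'}|\big)$.*

*(b) If all $e_t=0$ and $1-\beta\le\beta\sqrt\omega$, then $|u_t|\le C_0\beta^{t/2}|u_0|$.*

*Proof.* Halving the last step averages two consecutive iterates, so we may ignore it. The first three steps act on $(u_t,\bar u_t)$ by uniformly bounded linear maps. For $t\ge3$ and $e_t=0$ we have $\bar u_{t+1}=(1-\omega)\tilde u_t$, and expanding gives
$$
u_{t+1}^2+\tfrac{\omega}{1-\omega}\bar u_{t+1}^2=(1-\omega)u_t^2+\omega\beta^2\bar u_t^2\le u_t^2+\tfrac\omega{1-\omega}\bar u_t^2 .
$$
An error $e_t$ adds $(e_t,e_t)$ to the next state, so (a) follows by superposition.

For (b), put $p=(1-\omega)(1+\beta)$ and $q=(1-\omega)\beta$. Then $\bar u_{t+1}=p\bar u_t-q\bar u_{t-1}$ for $t\ge3$. Hence $D_t=\bar u_t^2-p\bar u_t\bar u_{t-1}+q\bar u_{t-1}^2$ satisfies $D_{t+1}=qD_t$. Substituting $\bar u_t=u_t+\beta\bar u_{t-1}$,
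$$
D_t=u_t^2+\big(2\beta\omega-(1-\omega)(1-\beta)\big)u_t\bar u_{t-1}+\omega\beta^2\bar u_{t-1}^2 .
$$
The middle coefficient is at most $\beta\sqrt{2\omega}$ in absolute value, so $D_t\ge u_t^2/2$. Since $q\le\beta$ and $\beta\ge\frac12$, (b) follows. ∎

*Proof of Theorem 1.* Work on the event of Lemma 2. Define scalars by
$$c_0=0,\qquad c_{t+1}=c_t-(-1)^t(\gamma\alpha_t+3L\alpha_{t+1}).$$
Then $c_1=-3L$, $c_2=\gamma+3L(1+\beta)$, and $c_t=(-1)^t(1+\beta)(\gamma+3L)$ for $3\le t<T$. The halved last step gives $c_T=0$. The buffers are $\bar c_1=-3L$ and $\bar c_t=(-1)^t(\gamma+3L)$ for $2\le t<T$. It follows that, for $1\le t<T$,
$$\operatorname{sign}\tilde c_t=(-1)^t,\qquad|\tilde c_t|\ge1,\qquad\alpha_t/|\tilde c_t|=\tau_t .$$

Put $v_t=r_t-\chi_0\eta c_t$. We show by induction that, for a constant $C_1=C_1(d,L)$,
$$
v_{t+1}=v_t-\tau_tM^\infty\tilde v_t+e_t,\qquad\|e_t\|\le C_1T^2\eta^{-\theta}.\tag{10}
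$$
For $t=0$ this holds with $e_0=0$, because only the bias moves.

Suppose (10) holds before step $t$. By Lemma 3 the spectrum of each $\tau_{t'}M^\infty$ lies in $[0,\frac12]$, so Lemma 5(a) applies through the spectral theorem. If the exponent in the theorem is large enough, then for $t'\le t$,
$$
\|v_{t'}-u_{t'}\|\le C_0C_1T^3\eta^{-\theta}\le\epsilon/2,\qquad\|v_{t'}\|\le C_0+1.\tag{11}
$$
In particular $\|\tilde v_t\|\le2T(C_0+1)\le\eta/3$. The constant term therefore determines the sign of the mean of $\tilde r_t=\chi_0\eta\tilde c_t+\tilde v_t$, and $\chi_t=\chi_0(-1)^t$. Thus
$$\tilde r_t=\chi_t\eta|\tilde c_t|\,(1+u),\qquad u=\frac{\chi_t\tilde v_t}{\eta|\tilde c_t|}.$$
Apply Lemma 4 to $\chi_tg_t$ with $\xi=\eta^{-4}$. It gives
$$
\eta\alpha_tg_t=\chi_t\eta\alpha_t\gamma+\tau_tM^\infty\tilde v_t-e_t,\qquad\|e_t\|\le C\eta\big((T/\eta)^{1+\theta}+\eta^{-2}\big),
$$
where $C$ does not depend on $C_1$. This proves (10).

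Finally $r_T=v_T$, since $c_T=0$. Inequality (11) at time $T$ and Lemma 2 give the theorem. ∎

## 5 Harmonic Analysis of $M^\infty$

Theorem 1 reduces the convergence rate of Muon to the spectrum of $M^\infty$.

### 5.1 Eigenvalues in $\mathbb S^d$

**Theorem 2.** *Every harmonic of degree $k$ is an eigenfunction of $M^\infty$, with eigenvalue*
$$
\lambda_k=\sum_{l=2}^L\sum_{i<j}\frac{(\psi_i\phi_j-\psi_j\phi_i)^2}{s_i+s_j}\,w_{ij}^k,\qquad w^k_{ij}=N_iN_j\int_{\mathbb S^d}(P_iP_jP_k)(x^Tx')\,dx'.\tag{12}
$$
*We have $\lambda_0=0$ and, for all $k\ge1$,*
$$\frac{c_L}{d^4k^2}\le\lambda_k\le\frac{C}{k^2}.$$

*Proof.* The formula for the projection kernels gives
$$w_{ij}(u)=N_iN_j\iint(P_iP_j)(x^Tx')\,u(x)u(x')\,dx\,dx' .$$
This is the quadratic form of a convolution, so the Funk–Hecke theorem yields (12). The numbers $w^k_{ij}$ are nonnegative. By orthogonality they vanish unless $|i-j|\le k\le i+j$. Hence $\lambda_0=0$, and (7) with $J=k/2$ gives the upper bound.

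For the lower bound we keep one layer and only degrees $i\ge dk$.

*The weights.* Put $a=(d-1)/2$ and $\pi_q=\binom kq(a)_q(a)_{k-q}/(2a)_k$, where $(a)_q$ is the rising factorial. We use two classical identities [2, Sections 6.4 and 6.8]. The first is $P_k(\cos\vartheta)=\sum_{q=0}^k\pi_q\cos((k-2q)\vartheta)$. Differentiating twice at zero gives
$$\sum_{q<k/2}\pi_q(k-2q)^2=\tfrac12P_k'(1)=\frac{k(k+d-1)}{2d}.\tag{13}$$
The second is Dougall's formula for the coefficient of $P_j$ in $P_iP_k$. For $i\ge k$ and $j=i+k-2q$ it reads
$$
\frac{w^k_{ij}}{N_i}=\pi_q\cdot\frac{i+k+a-2q}{i+k+a-q}\cdot\frac{(i-q+1)_q}{(i-q+a)_q}\cdot\frac{(i+2a)_{k-q}}{(i+a)_{k-q}} .
$$
Let $i\ge dk$ and $q<k/2$. The first ratio is at least $\frac12$. The second is a product of $q$ factors, each at least $1-\frac1{2k}$. The third is at least $1$. Hence $w^k_{ij}\ge\pi_qN_i/4$.

Since $N_{i+1}/N_i\le e^{d/i}$, we also have $N_j\le eN_i$. Lemma 1 gives $N_js_j\ge c_Ld\,j^{-3}$ for $j\ge d$. Therefore
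$$s_jw^k_{ij}\ge c_L\pi_q\,d\,j^{-3}.\tag{14}$$

*The coefficients.* Put $\ell_i=\log(\psi_i/\phi_i)$. For $i<j$,
$$
\frac{(\psi_i\phi_j-\psi_j\phi_i)^2}{s_i+s_j}=\frac{4s_is_j}{s_i+s_j}\sinh^2\frac{\ell_j-\ell_i}2\ge\frac{s_j}2(\ell_j-\ell_i)^2.\tag{15}
$$
By Lemma 1, $|\ell_i-\log(i/\sqrt d)|\le C_L$ for $i\ge d$. So there is an integer $A>2$, depending only on $L$, such that $\ell_j-\ell_i\ge1$ whenever $dk\le i\le2dk$ and $j\ge Adk$. For $1\le h\le k$, telescoping gives $\sum_{dk\le i<Adk}(\ell_{i+h}-\ell_i)\ge h$. By Cauchy–Schwarz,
$$\sum_{dk\le i<Adk}(\ell_{i+h}-\ell_i)^2\ge\frac{h^2}{Adk}.\tag{16}$$

Insert (14)–(16) into (12), with $h=k-2q$, and then use (13):
$$
\lambda_k\ge\frac{c_L\,d}{(dk)^4}\sum_{q<k/2}\pi_q(k-2q)^2\ge\frac{c_L}{d^4k^2}.\qquad∎
$$

For fixed $d$, then, $M^\infty$ is comparable to the inverse Laplacian on centered functions. Formula (12) shows why. The denominator amplifies the weak, high frequency features. The numerator is nonzero because the backward features, which are built from step functions, are rougher than the forward features, which are built from ReLUs.

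### 5.2 Convergence Times

Since $\lambda_0=0$, we assume that the mean of the target has been subtracted. Let $y_{>k}$ denote the part of $y$ above frequency $k$.

**Theorem 3.** *Let $\|y\|\le1$ and $\langle y,1\rangle=0$. Take $\eta,m,n$ as in Theorem 1. Each of the following holds with probability at least $1-\epsilon$.*

*(a) For every $k\ge1$ there is a momentum parameter $\beta$, depending only on $d,k,L$, such that $T\ge C_Ld^2k\log(1/\epsilon)$ implies*
$$\|y-f_T\|\le2\epsilon+C_0\|y_{>k}\| .$$

*(b) If $y$ is a unit harmonic of degree $k$, then for any choice of $\beta$,*
$$\|y-f_T\|\ge1-\epsilon-CT^2/k^2 .$$

*Proof.* By Theorem 1 it suffices to study (6). At frequency $j$ this is the recursion of Lemma 5, with $\omega_t=\tau_t\lambda_j$ and no errors.

For (a), Theorem 2 gives $\tau\lambda_j\ge\omega_*:=c_Ld^{-4}k^{-2}$ for $1\le j\le k$. Choose $\beta=1/(1+\sqrt{\omega_*})$. Apply Lemma 5(b) to these frequencies and Lemma 5(a) to the others. Then
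$$\|u_T\|\le C_0\beta^{T/2}+C_0\|y_{>k}\|,$$
and the first term is at most $\epsilon$.

For (b), Lemma 5(a) gives $\|\tilde u_t\|\le2C_0T$. Each step therefore changes $u_t$ by at most $2C_0T\lambda_k$, and $\|u_T-y\|\le2C_0T^2\lambda_k$. ∎

GD with momentum obeys the same scalar recursion, with the eigenvalues $\mu_k$ of the neural tangent kernel in place of $\lambda_k$. Here $\mu_k\asymp k^{-d-1}$ for fixed $d$ [8], and the trace of that kernel gives $\mu_k\le L/N_k$. With a stable constant step size, the argument for (b) shows that order $\mu_k^{-1/2}$ steps are needed.[^1] This is $k^{(d+1)/2}$ for fixed $d$. For $k=d$ it is exponential in $d$, whereas Theorem 3 gives $O(d^3)$ steps at constant accuracy.

Theorem 3 also covers targets that are not band limited. If $y$ has $\nu$ derivatives in $L^2$, then $\|y_{>k}\|=O(k^{-\nu})$. Taking $k$ to be a small multiple of $T/\log T$ and $\epsilon=T^{-\nu}$ gives error $O((\log T/T)^\nu)$. The corresponding worst case exponents for GD are $\nu/(d+1)$ without momentum and $2\nu/(d+1)$ with it.

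[^1]: Since all harmonics of one degree share an eigenvalue, the exact limiting GD dynamics can be made to terminate by using the varying step sizes $1/\mu_1,\dots,1/\mu_k$. That schedule amplifies perturbations by $k^{\Omega(k)}$. Theorem 3 uses constant hyperparameters after the warm-up and tolerates polynomially small errors.

## 6 Discussion

We have shown that Muon admits the kind of frequency analysis that [6] gave for GD, with a different kernel and a different answer. The dimension in the exponent of the convergence time is a consequence of the optimizer. On the same wide network, orthogonalized updates with momentum need a number of steps that is linear in the frequency and polynomial in the dimension.

The analysis describes a specific regime. The features barely move, the data are uniform, and the gradients are full batch. The learning rate is large, so the output carries a large alternating constant until the final half step removes it. The exponents in the bounds on $\eta$, $m$ and $n$ depend on $d$, and we have not optimized them. It remains open whether the linear rate persists for nonuniform data, where the oscillating part is no longer constant, or with minibatches, or when features are learned.

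# Appendix

## A Eigenvalues of the Feature Kernels

We prove Lemma 1 by first estimating Taylor coefficients in $z$ and then converting them to eigenvalues.

### A.1 Taylor coefficients

Both $\kappa_0$ and $\k_1:=\kappa_1$ have nonnegative coefficients that sum to one, and $\kappa_1'=\kappa_0$. The coefficients of $\kappa_0$ are of order $q^{-3/2}$ at odd $q$. Those of $\kappa_1$ are of order $(1+q)^{-5/2}$ at even $q$, and $\kappa_1(z)=\frac1\pi+\frac z2+\cdots$.

*Upper bounds.* On the closed unit disc, $\kappa_1$ is continuously differentiable, $\kappa_1'(1)=1$, and $|\kappa_1(z)|<1$ for $z\ne1$. Hence $|1-\kappa_1(z)^2|$ is at least a constant times $|1-z|$. By induction, $|1-\Sigma_i(z)^2|\ge c_L|1-z^2|$ for $i\le L$.

Each $\Pi_l$ and each $\Sigma_i'$ is a product $\Theta$ of at most $L$ factors $\kappa_0\circ\Sigma_{i'}$. Since $\kappa_0'(z)=\frac1\pi(1-z^2)^{-1/2}$, two applications of the chain rule give
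$$|\Theta'(z)|\le C_L|1-z^2|^{-1/2},\qquad|\Theta''(z)|\le C_L|1-z^2|^{-3/2}.$$
Cauchy's formula for $\Theta''$ on the circle $|z|=1-1/q$ bounds the $q$th coefficient of $\Theta$ by $C_Lq^{-2}q^{1/2}$ for $q\ge2$. Thus the coefficients of $\Pi_l$ are at most $C_L(1+q)^{-3/2}$, and those of $\Sigma_{l-1}$ are at most $C_L(1+q)^{-5/2}$.

*Lower bounds.* Let $\Sigma=\Sigma_{l-1}$. Coefficient by coefficient,
$$
\Sigma\ge2^{-L}\kappa_1,\qquad\Pi_l\ge2^{-L}\kappa_0\circ\Sigma\ge c_L\sum_{N\ge0}(1+N)^{-3/2}\Sigma^N .
$$
The last step fills in the even powers using $\Sigma^{N+1}\ge\frac1\pi\Sigma^N$.

Now $\Sigma$ is the generating function of an aperiodic law with mean $\Sigma'(1)=1$. Consider the random walk with this step law. By the renewal theorem, it visits $q$ with probability bounded away from zero. By the law of large numbers, it has passed $q$ by time $2q$ with probability tending to one. Hence the $q$th coefficient of $\sum_{N\le2q}\Sigma^N$ is at least $c_L$ for large $q$, and it is positive for every $q$. The coefficients of $\Pi_l$ are therefore at least $c_L(1+q)^{-3/2}$.

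### A.2 Application of the Funk–Hecke theorem

For $\nu>0$, Rodrigues' formula, $j$ integrations by parts and a beta integral show that $(1-z)^\nu$ has the following eigenvalue at degree $j$:
$$
\frac{\Gamma(d)\,\Gamma(\nu+d/2)}{\Gamma(d/2)}\cdot\frac{(-\nu)_j}{\Gamma(j+d+\nu)}.\tag{17}
$$
Take $\nu=q$ to be an integer and replace $x'$ by $-x'$. We find that the eigenvalues of $z^q$ are nonnegative and vanish for $j>q$. For $j\le q$ their consecutive ratios are $(q-j)/(q+j+d)\le1$. This proves that $\phi_j$ and $\psi_j$ are nonincreasing.

The kernel $z^{q+1}-\frac12z^q=\frac12(x^Tx')z^q$ is positive semidefinite. So the missing odd coefficients of $\kappa_1$ affect eigenvalues only by a constant factor. By A.1, the eigenvalues of $\Pi_l$ and $\Sigma_{l-1}$ are within a factor $C_L$ of those of $\sum_q(1+q)^{-1-\nu}z^q$, with $\nu=\frac12$ and $\nu=\frac32$ respectively.

For $j\ge2$ only the terms with $q\ge2$ contribute. In that range the coefficients of $(1-z)^\nu$ have one sign and are of order $q^{-1-\nu}$. The desired eigenvalue is thus comparable to the absolute value of (17). Multiplying by $N_j$ gives
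$$
\frac{\Gamma(\nu+d/2)}{\Gamma(d/2)}\cdot\frac{|(-\nu)_j|}{j!}\cdot\frac{(2j+d-1)\Gamma(j+d-1)}{\Gamma(j+d+\nu)}\asymp d^\nu j^{-1-\nu}(j+d)^{-\nu},
$$
with absolute constants. For $j\le1$, the term $q=1$ bounds $N_j\phi_j^2$ and $N_j\psi_j^2$ below by $c_L$, and both are at most one. ∎

## B Finite Width and Finite Samples

We prove Lemma 2. Put $R=12L\eta T\le12L\eta^2$. Throughout training, $|b|\le R$ and $\|W_l-W_l^0\|_{op}\le R$. Call such weights *admissible*. We may assume $R\le\sqrt m$ and $m\ge d+2$.

We work on the event that $\|W_l^0\|_{op}\le3\sqrt m$ for all $l$, which fails with probability at most $(L+1)e^{-m/2}$. On this event $|\mathbf h_l|,|\boldsymbol\delta_l|\le C$ for all inputs and all admissible weights.

Call a nonnegative random quantity *small* if its expectation on this event is at most $C\eta^C(m^{-c}+n^{-c})$. Sums, square roots and polynomial multiples in $\eta$ of small quantities are small. If $m$ and $n$ exceed a large enough power of $\eta$, Markov's inequality makes any fixed number of small quantities less than $\eta^{-3}$, with total failure probability at most $1/\eta\le\epsilon$.

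### B.1 The features barely move

This step follows the perturbation argument of [1]. Fix $x$. By induction on $l$, all admissible weights satisfy
$$|\mathbf a_l-\mathbf a_l^0|\le CR,\qquad|\mathbf h_l-\mathbf h_l^0|\le CR/\sqrt m .$$
By (2), we may discard the event that some $|\mathbf h_l^0|<\frac12$.

Let $I$ be the set of units in layer $l$ whose activation pattern has changed. The expected number of coordinates of $\mathbf a_l^0$ in $[-m^{-1/4},m^{-1/4}]$ is at most $2m^{3/4}$. At most $CR^2\sqrt m$ other coordinates can change sign. Hence $\sup_W|I|/m$ is small.

Put $\mathbf v=(W^0_{l+1})^T\boldsymbol\delta^0_{l+1}$, where $\boldsymbol\delta_{L+1}=1$. Backpropagation gives
$$
|\boldsymbol\delta_l-\boldsymbol\delta_l^0|\le C|\boldsymbol\delta_{l+1}-\boldsymbol\delta_{l+1}^0|+CR/\sqrt m+\sqrt{2/m}\,|\mathbf v_I| .
$$
The vector $\boldsymbol\delta^0_{l+1}$ depends on $W^0_{l+1}$ only through $W_{l+1}^0\mathbf h_l^0$. So the component of $\mathbf v$ orthogonal to $\mathbf h_l^0$ equals that of $|\boldsymbol\delta_{l+1}^0|\,\boldsymbol\xi$, for a standard Gaussian vector $\boldsymbol\xi$ independent of $\mathbf h_l^0$. By homogeneity $\langle\mathbf v,\mathbf h_l^0\rangle=F(x;W^0)$, which has second moment one.

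Thus $\mathbf v=|\boldsymbol\delta^0_{l+1}|\,\boldsymbol\xi+\boldsymbol\zeta$, where $|\boldsymbol\zeta|^2$ has bounded expectation on the retained events. By Cauchy–Schwarz,
$$
\frac{|\mathbf v_I|^2}m\le C\Big(\frac{|I|}m\Big)^{1/2}\Big(\frac1m\sum_i\xi_i^4\Big)^{1/2}+\frac{2|\boldsymbol\zeta|^2}m .
$$
It follows that $\sup_W|\boldsymbol\delta_l-\boldsymbol\delta^0_l|^2$ is small, with constants independent of $x$.

### B.2 Matching the limiting features

Consider the map from $\mathbb R^m$ to $\mathcal H$ given by $\mathbf w\mapsto\langle\mathbf h^0_{l-1}(\cdot),\mathbf w\rangle$. Write its polar decomposition as $K_m^{1/2}U_l$. Here $U_l$ is a contraction, and $K_m$ has kernel $\langle\mathbf h^0_{l-1}(x),\mathbf h^0_{l-1}(x')\rangle$. Let $K$ have kernel $\Sigma_{l-1}$. By (2), $\|K_m-K\|_{op}$ has expectation at most $Cm^{-c}$ on our event.

Lemma 1 and the inequality $\|K_m^{1/2}-K^{1/2}\|_{op}\le\|K_m-K\|_{op}^{1/2}$ give, on keeping only degrees below $J$,
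$$
\int\langle U_l\mathbf h^0_{l-1},\Phi_l\rangle=\sum_p\phi_p\langle Y_p,K_m^{1/2}Y_p\rangle\ge1-\frac CJ-CJ^d\|K_m-K\|_{op}^{1/2}.
$$
Both $\int|U_l\mathbf h^0_{l-1}-\Phi_l|^2$ and $\int|\mathbf h^0_{l-1}-U_l^T\Phi_l|^2$ are at most
$$\int|\mathbf h^0_{l-1}|^2+1-2\int\langle U_l\mathbf h^0_{l-1},\Phi_l\rangle .$$
They are therefore small, by (2) and by taking $J$ to be a small power of $m$. The same argument gives a contraction $V_l$ that matches $\boldsymbol\delta_l^0$ with $\Psi_l$.

Define, with the supremum over admissible weights,
$$
\mathcal E(x)=\sup_W\sum_{l=2}^L\Big(|U_l\mathbf h_{l-1}-\Phi_l|+|\mathbf h_{l-1}-U_l^T\Phi_l|+|V_l\boldsymbol\delta_l-\Psi_l|+|\boldsymbol\delta_l-V_l^T\Psi_l|\Big).
$$
By B.1, $\|\mathcal E\|$ is small. The sample is independent of $W^0$, so $\frac1n\sum_i(R+|y(x_i)|)\,\mathcal E(x_i)$ is small as well.

### B.3 Sampling

Consider all functions $r=y-b-\sum_l\Psi_l^TX_l\Phi_l$ with $|b|\le R$ and $\|X_l\|_{op}\le R$. Let $G_l^n(r)$ be $G_l(r)$ with the integral replaced by the sample mean. We claim that $\sup_r\|G^n_l(r)-G_l(r)\|_*$ is small.

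Truncate all limiting features to degrees below $J$. By Lemma 1 this changes them by at most $CJ^{-1/2}$ at every point. So it changes the expected supremum by at most $CRJ^{-1/2}$.

After truncation, the difference $G_l^n(r)-G_l(r)$ has $O(J^{2d})$ nonzero entries. Each is a combination, with coefficients bounded by $R$, of $O(J^{2d})$ fixed centered sample means of variance at most $1/n$. The expected supremum is thus at most $CR(J^{-1/2}+J^{4d}n^{-1/2})$. Taking $J$ to be a small power of $n$ proves the claim. The same argument applies to the sample mean of $r$.

### B.4 Combining the estimates

Let $O_{l,t}$ and $\chi_t$ be the polar factors and signs used in (1). Put
$$X_{l,t}=V_lO_{l,t}U_l^T,\qquad g_t=\sum_l\Psi_l^TX_{l,t}\Phi_l\in\mathcal B .$$
The sequence in Lemma 2 is then
$$r_t=y-b_t-\sum_l\Psi_l^TV_l(W_{l,t}-W_l^0)U_l^T\Phi_l .$$
For fixed $x$, the output is piecewise polynomial along the segment from $W^0$ to $W_t$. Integrating its derivative gives $|y-f_t-r_t|\le CR\,\mathcal E$ pointwise. This proves the first inequality of the lemma.

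The actual negative gradient is $G_{l,t}=\frac1n\sum_i\big((y-f_t)\,\boldsymbol\delta_l\mathbf h_{l-1}^T\big)(x_i)$. By B.2 and B.3, the maxima over $t$ of
$$
\|G_{l,t}-V_l^TG_l(r_t)U_l\|_*,\qquad\|V_lG_{l,t}U_l^T-G_l(r_t)\|_*,\qquad|\rho_t-\langle1,r_t\rangle|
$$
are small. Momentum multiplies these errors by at most $2T$. Hence, up to small errors that are uniform in $t$,
$$
\langle X_{l,t},G_l(\tilde r_t)\rangle=\langle O_{l,t},V_l^TG_l(\tilde r_t)U_l\rangle\approx\|\tilde G_{l,t}\|_*\ge\|V_l\tilde G_{l,t}U_l^T\|_*\approx\|G_l(\tilde r_t)\|_* .
$$
Summing over the layers gives the second inequality. The third follows from $\chi_t\tilde\rho_t\ge0$. ∎
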